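# On the Worst Case Behavior of the Bickel–Sakov Choice of m in the m out of n Bootstrap of the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bickel and Sakov showed, for a fixed distribution and under Edgeworth type assumptions, that their data-dependent choice of m costs nothing when the ordinary bootstrap works. We determine how far this extends for the unstudentized sample mean, with exact bootstrap distributions and the Kolmogorov distance. Rates are in probability and up to factors $n^{o(1)}$.

Consider the distributions whose standardized $p$th absolute moment, $p>2$, is at most a constant exceeding its normal value. Over this class the rule attains the minimax rate, which is that of the ordinary bootstrap, if and only if $p>10/3$. We find its exact worst case exponent for every $p$. At $p=3$ the rate is $n^{-1/6}$ instead of $n^{-1/3}$, and at $p=10/3$ the exponent jumps from $2/7$ to $2/5$. The rule keeps the minimax rate at every fixed distribution with $p$ moments if and only if $p\ge 14/5$. For $p\le 10/3$, restricting the search to $m\ge n^\gamma$ restores the uniform rate if and only if $\gamma\ge 4/p-1$.

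*Key words and phrases.* m out of n bootstrap, choice of m, lower bound, minimax rate, contamination.

## 1 Introduction

The m out of n bootstrap (Politis and Romano [1994], Bickel et al. [1997]) repairs many failures of the ordinary bootstrap, at the price of a tuning parameter. Bickel, Götze and van Zwet proposed computing bootstrap distributions along a geometric sequence of resample sizes and keeping the size at which two neighbors are closest. Götze and Račkauskas [2001] and Bickel and Sakov [2008] gave conditions under which this rule has the same order of accuracy as the best m.

It is important that such a rule do no harm when the n-bootstrap works. Theorem 2 of Bickel and Sakov says this for a fixed distribution (we use the numbering of their 2005 preprint). It assumes an Edgeworth expansion whose first correction does not vanish and whose leading term is estimated at rate $n^{-1/2}$. The root $\sqrt n(\bar X-\mu)$ is one of its motivating examples. In Section 3.3, for the inconsistent case, they also ask whether the rule attains the oracle and minimax rates.

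We show that already for the mean it can miss both by a power of $n$, and we find the exact shortfall from the minimax rate. Put $s=\min(1-2/p,\,1/2)$. Under a bound on the standardized $p$th moment the minimax rate is $n^{-s}$, and the n-bootstrap attains it. The worst case rate of the rule is $n^{-r(p)+o(1)}$, where

$$
r(p)=\begin{cases}3s^2/2,&2<p\le 3,\\ s/(5-9s),&3\le p\le 10/3,\\ s,&p>10/3.\end{cases}\tag{1}
$$

If the distribution is held fixed, the exponent that can be guaranteed is

$$
r_0(p)=\min\{s,\ \max(3s^2,\ 9s/2-1)\}.\tag{2}
$$

This is less than $s$ exactly when $p<14/5$. In that range it cannot be improved for a generic distribution, in the sense of Baire. The upper bounds require no Cramér condition and no assumption on the skewness. All rates are in probability; we do not determine the exponent of the expected loss.

Hall [1988] studied rates for the n-bootstrap of the mean under weak moment conditions, and Arcones [2003] treated deterministic resample sizes. The rule resembles the quasi-optimality criterion for inverse problems, whose poor worst case and good average behavior are discussed by Bauer and Reiß [2008].

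For the mean, the rule in effect tests the characterization of the normal law by Pólya [1923]. Stability of that characterization was studied by Meshalkin [1968] and Yanushkevichius [1979]. Their exponents, $1/3$ and more generally $1-2/p$, reappear in the first inequality of (8) below. Bounding a Kolmogorov distance from below by truncated moments is an idea found in Hall and Barbour [1984]. The thresholds $10/3$ and $14/5$ depend also on a further effect: the sampling fluctuations of the truncated moments can prevent the rule from being misled.

Section 2 describes the rule and the example behind our results. Section 3 proves the upper bounds, and Section 4 shows that they are sharp. Three lemmas are proved in the Appendix.

## 2 The rule

Let $X_1,\dots,X_n$ be iid from $F$, with mean $\mu$ and variance $\sigma^2>0$. Let $L_n$ be the cdf of $\sqrt n(\bar X-\mu)$. Let $L_m^*$ be the conditional cdf of $\sqrt m(\bar X_m^*-\bar X)$, for a resample of size $m$ drawn with replacement. We write $\|\cdot\|$ for the sup norm and $\Phi_v$ for the $N(0,v)$ cdf.

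Fix $0<q<1$ and consider the grid $\lceil q^jn\rceil$, $j\ge0$, with repetitions removed. For a grid value $m>1$ let $m'$ be the next smaller one. Since $q(m-1)\le m'\le\min(m-1,qm+1)$,

$$
q/2\le m'/m\le(1+q)/2.\tag{3}
$$

The rule takes $\hat m$ to minimize $D(m)=\|L_m^*-L_{m'}^*\|$, with ties broken in any way. Its loss is
$$\hat\lambda_n=\|L_{\hat m}^*-L_n\|.$$
The rule *with floor* $n^\gamma$, $0\le\gamma<1$, minimizes only over $m\ge n^\gamma$. Both $\hat m$ and $\hat\lambda_n$ are invariant under changes of location and scale. Let

$$
\mathcal F_p=\{F:\ E|X-\mu|^p\le M\sigma^p<\infty\},\qquad p>2,
$$

where $M$ is any constant larger than the $p$th absolute moment of $N(0,1)$.

The following informal calculation motivates what comes later. Contaminate a normal sample with a proportion $\varepsilon$ of centered but skewed outliers of size $A$. They add $\delta=\varepsilon A^2$ to the variance and $\kappa=\varepsilon A^3$ to the third moment.

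1. When $m$ is close to $n$, $D(m)$ is of order $\kappa n^{-1/2}$.
2. When $m$ is small, most resamples contain no outlier, and $L_m^*$ is too narrow by about $\delta$. Yet $D(m)$ is only of order
$$m\varepsilon+(nm)^{-1/2}+(m\delta/n)^{1/2}.$$
The three terms come from the chance of drawing an outlier, the sample skewness of the normal observations, and the effect of the outliers on $\bar X$.

The last two terms have product $\delta^{1/2}/n$. So a small $m$ can win only if $\delta^{1/4}=O(\kappa)$, that is, if $\varepsilon A^{10/3}$ stays away from zero. This is where $10/3$ comes from.

## 3 General behavior of the rule

### 3.1 Consequences of a small distance

Write $\ell=\log n$ and $K=\exp(\ell^{2/3})$. The notation $a_n\prec b_n$, or $b_n\succ a_n$, means that for every $\eta>0$ we have $a_n\le n^\eta b_n$ eventually. Thus $K\prec1$. The letters $c,C$ denote positive constants that do not depend on $n$.

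For upper bounds we may assume $p\le4$, so that $s=1-2/p$. By invariance we may also assume

$$\mu=0,\qquad 1/2\le\sigma^2\le2,\qquad E|X|^p\le M.$$

Let $P_n$ denote averaging over the sample, and let $\hat\sigma^2=P_n(X-\bar X)^2$. A *level* is a power of two $b\in[K,n]$. Put
$$\tau_j(b)=P_nX^j1(|X|>b),$$
and let $\kappa_j(b)$ be the $j$th cumulant of $X1(|X|\le b)$ under the empirical distribution.

Fix a large $B$. By Lemma 2 (see the Appendix), the following hold with probability at least $1-M/B-o(1)$, uniformly in $F$.

**(S.1)** $P_n|X|^p\le B$, $\ |\bar X|\le\ell n^{-1/2}$, and $|\hat\sigma^2-\sigma^2|\le\ell n^{-s}$.

**(S.2)** At every level, either $\tau_2\le Kn^{-s}$ or $|\tau_1|\ge K^{-1}(\tau_2/n)^{1/2}$.

**(S.3)** If $p\ge3$, then $|\kappa_3|\ge K^{-1}n^{-1/2}$ at every level $b\le n^{0.11}$ at which $\max_{3\le j\le6}|\kappa_j|\le1/\ell$.

Consider any sequence of samples satisfying (S.1). Then $\max|X_i|\le(nB)^{1/p}$, so $P_n|X|^j\le Cn^{j/p-1}$ for $j\ge p$. The Berry–Esseen inequality gives

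$$
\|L_n-\Phi_{\sigma^2}\|\le Cn^{-s},\qquad
\|L_k^*-\Phi_{\hat\sigma^2}\|\le Cn^{-\min(3s/2,\,1/2)}\quad(k=n,n').\tag{4}
$$

In particular the n-bootstrap has loss $\prec n^{-s}$.

From now on let $m=\hat m$ and $\Delta=D(m)+1/n$, and let $b$ be the level in $[2K\sqrt m,4K\sqrt m)$. By (4), $\Delta\le Cn^{-\min(3s/2,1/2)}$. Apply Lemma 1 to
$$\xi=X^*-\bar X,\qquad \zeta=X^*1(|X^*|\le b)-\bar X.$$
The mean of $\zeta$ is $-\tau_1$, and its higher cumulants are the $\kappa_j$. Therefore

$$
m\tau_0\prec\Delta,\qquad \sqrt m\,|\tau_1|\prec\Delta,\qquad m^{1-j/2}|\kappa_j|\prec\Delta\quad(j\ge3),\tag{5}
$$

and $\|L_m^*-\Phi_{\kappa_2}\|\prec\Delta^{2/3}$. Since $|\tau_1|\le\tau_2/b$,
$$\hat\sigma^2-\kappa_2=\tau_2+\tau_1^2-2\tau_1\bar X=\tau_2(1+o(1)).$$
For variances in a compact subset of $(0,\infty)$, $\|\Phi_v-\Phi_w\|$ is of exact order $|v-w|$. Hence

$$
c\tau_2-R_n\le\hat\lambda_n\le C\tau_2+R_n,\qquad R_n\prec\Delta^{2/3}+n^{-s}.\tag{6}
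$$

So the loss is governed by the variance carried by observations beyond $b$.

### 3.2 Upper bounds

**Theorem 1** Let $p>2$ and $0<q<1$.

(a) If $r<r(p)$, then $\sup_{F\in\mathcal F_p}P_F(\hat\lambda_n>n^{-r})\to0$.

(b) If $r<r_0(p)$, then $P_F(\hat\lambda_n>n^{-r})\to0$ for every fixed nondegenerate $F$ with a finite $p$th moment.

(c) If $p\le10/3$ and the rule has floor $n^\gamma$ with $\gamma\ge4/p-1$, then the conclusion of (a) holds for every $r<s$.

**Proof.** Since $B$ is arbitrary, it suffices to bound $\hat\lambda_n$ along every sequence of distributions and samples satisfying (S.1)–(S.3). Passing to a subsequence, we may suppose that

$$
m=n^{u+o(1)},\qquad\Delta=n^{-d+o(1)},\qquad\max(\tau_2,n^{-s})=n^{-h+o(1)},
$$

with $0\le h\le s$. If $p>3$ and $u=1$, the Berry–Esseen inequality gives $\hat\lambda_n\prec n^{-s}$ directly, so we exclude this case.

For $p\ge3$ let $\beta=(p-3)/(p-2)=(3s-1)/(2s)$. Define

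$$
d_*(h)=\begin{cases}3s/2,&p\le3,\\ 1/2+\beta h,&p\ge3.\end{cases}\tag{7}
$$

Then $3h/2\le d_*(h)\le3s/2$ for $0\le h\le s$.

We claim that $d\ge d_*(h)$. For $p\le3$ this follows from (4). For $p>3$, Hölder's inequality gives $|\tau_3|\le C\tau_2^\beta$, so $E^*\xi^3=\kappa_3+O(\tau_2^\beta)$. Also $E^*\xi^4\le Cn^{1-2s}$. Use $D(m)\le D(n)$, Lemma 1(iv) with $k=n,n'$, and the bound on $\kappa_3$ in (5). We obtain

$$
\Delta\prec\Delta(m/n)^{1/2}+n^{-1/2-\beta h}+n^{-2s}.
$$

The first term on the right can be absorbed because $u<1$, and the claim follows. By (6), $\hat\lambda_n\prec n^{-h}$.

It remains to bound $h$ from below, and we may assume $h<s$. Hölder's inequality gives $\tau_2\le C\tau_0^s$, and the second alternative of (S.2) holds. Substituting these in the first two bounds of (5),

$$
h\ge s(d+u),\qquad h\ge u+2d-1.\tag{8}
$$

In particular $h>0$.

(a) For $p\le3$, (8) gives $h\ge3s^2/2$.

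Let $p>3$. If $u\le1/5$, then $b\le n^{0.11}$ eventually, and (5) gives $|\kappa_j|\prec n^{-1/10}$ for $3\le j\le6$. So (S.3) applies, and $n^{-1/2}\prec\Delta\sqrt m$. This means $u\ge2d-1\ge2\beta h$. In all cases, therefore,

$$
u\ge\min(1/5,\ 2\beta h).\tag{9}
$$

If $p\le10/3$, then $s\le2/5$ and $2\beta h\le3s-1\le1/5$. The first inequality of (8) becomes $h\ge s(1/2+3\beta h)$, which is $h\ge s/(5-9s)$.

If $p>10/3$, then $1/4<\beta\le1/2$. The second inequality of (8) gives $u\le(1-2\beta)h$. This is less than $2\beta h$, and it is at most $1-2s<1/5$. That contradicts (9), so $h<s$ is impossible.

(b) If $EX^4<\infty$, apply (a) with $p=4$. Otherwise $P_nX^41(|X|\le K)\to\infty$ in probability, and we may add this divergence to our requirements on the sequence of samples. Then $\kappa_4(b)\to\infty$, and (5) gives $u\ge d$. By (8), $h\ge\max(2sd,\,3d-1)$. Inserting $d\ge\min(3s/2,1/2)$ gives $h\ge r_0(p)$.

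(c) If $h<s$, then (8) gives $u\le h+1-2d_*(h)<1-2s=4/p-1$. The floor excludes this. □

## 4 Sharpness of the bounds

### 4.1 Contaminated samples

Call $G$ a *base* if it has mean 0, variance 1, third moment 0, all moments finite, and a nonzero absolutely continuous component. Put $\nu=\infty$ if $G$ is normal, and $\nu=1$ otherwise.

Let $p\le10/3$ and $0<h<s$. Under $F_n$, an observation is drawn from $G$ with probability $1-\varepsilon$. With probability $\varepsilon$ it is an *outlier*, distributed as $AW$. Here

$$A^{2-\alpha}=n^{-h},\qquad\varepsilon=c_0A^{-\alpha},$$

and the other ingredients are as follows.

1. If $3\le p\le10/3$, then $G$ is normal and $\alpha=p$. The variable $W$ equals $2$ with probability $1/3$ and $-1$ otherwise. We take $c_0$ small enough that $F_n\in\mathcal F_p$ for large $n$.
2. If $p<3$, then $G$ is any base, $p<\alpha<3$ and $c_0=1$. We take $P(W>x)=\frac{\alpha-1}{2\alpha-1}x^{-\alpha}$ for $x\ge1$, with the remaining mass at $-1$. Since $\varepsilon A^p\to0$, again $F_n\in\mathcal F_p$ eventually if $G$ is normal.

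In both cases $EW=0$, $\sigma^2\to1$, and $n\varepsilon$ grows like a power of $n$. The law of large numbers and Lemma 2 show that (S.1) holds with probability tending to one, for a suitable fixed $B$.

**Proposition 1** Suppose that $0<u_0<1$ and

$$
d_*(h)<\min\Big\{\frac hs-u_0,\ \frac{1+h-u_0}2,\ \frac{1+u_0}2,\ \nu u_0\Big\}.\tag{10}
$$

If $p<3$, let $\alpha$ be sufficiently close to $p$. Then $P_{F_n}(\hat\lambda_n>n^{-r})\to1$ for every $r>h$. The same holds with any floor $n^\gamma$, $\gamma<u_0$.

**Proof.** Let $m_0$ be the smallest grid value that is at least $n^{u_0}$. Let $N$ and $S$ be the number and the sum of the outliers, and let $\bar X_0$ be the mean of the other observations.

A resample of size $k\le m_0$ contains an outlier with probability at most $m_0N/n$. Given that it contains none, $\sqrt k(\bar X_k^*-\bar X)$ is the bootstrap root of the other observations, shifted by
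$$\sqrt k(\bar X_0-\bar X)=\sqrt k\,(N\bar X_0-S)/n.$$
Lemma 3, applied to those observations with $k=m_0,m_0'$, gives

$$
D(m_0)\le C\sqrt{m_0}\,|S|/n+O_p\big(m_0\varepsilon+(nm_0)^{-1/2}+m_0^{-\nu}\big).\tag{11}
$$

Here $ES=0$, $\operatorname{Var}(S/n)=Cn^{-1-h}$ and $\varepsilon=c_0n^{-h/s_\alpha}$, where $s_\alpha=1-2/\alpha$. By (10) there is a $d_1>d_*(h)$ such that $\Delta\le n^{-d_1}$ with probability tending to one. If $p<3$ and $\alpha$ is close to $p$, we can also arrange $d_1>3s_\alpha/2$.

We next show that this forces $\tau_2(b)\succ n^{-h}$. All statements below hold on events whose probability tends to one.

*The case $p\ge3$.* The observations from $G$ are at most $\ell$ in absolute value. About $n\varepsilon/3$ observations equal $2A$, and
$$E^*\xi^3=(2+o(1))\varepsilon A^3=(2c_0+o(1))n^{-\beta h}.$$
If $b\ge2A$, nothing is truncated, and (5) gives $\Delta\succ n^{-1/2-\beta h}$, a contradiction. So $b<2A$ and $\tau_2\ge cn^{-h}$.

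*The case $p<3$.* For every power of two $x\in[A,n^{1/\alpha}/K]$, the interval $(x,2x]$ contains at least $cnx^{-\alpha}$ outliers. This follows from Chebyshev's inequality and a union bound. Note also that $A\le n^{1/\alpha-c}$.

Suppose that $b\ge KA$. Let $x$ be the largest power of two not exceeding $\min(b/2,\,n^{1/\alpha}/K)$, so that $x/A\to\infty$. The negative outliers contribute $O(A^{3-\alpha})$ to $\kappa_3(b)$. The observations from $G$ and the centering contribute $O(1)$. Hence $\kappa_3(b)\ge cx^{3-\alpha}$, and (5) gives $\Delta\succ x^{3-\alpha}/\sqrt m$.

If $x=b/2$, it follows that $\Delta\succ x^{2-\alpha}\ge n^{-s_\alpha}$. Otherwise $\Delta\succ n^{(3-\alpha)/\alpha-1/2}=n^{-3s_\alpha/2}$. Both are contradictions. So $b<KA$, and $\tau_2\ge c(KA)^{2-\alpha}\succ n^{-h}$.

Finally, $2d_1/3>h$ and $s>h$, so the remainder in (6) is negligible and $\hat\lambda_n\succ n^{-h}$. □

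### 4.2 The worst case over a moment class

**Theorem 2** Let $p>2$ and $0<q<1$.

(a) If $r>r(p)$, then
$$\liminf_n\ \sup_{F\in\mathcal F_p}P_F(\hat\lambda_n>n^{-r})>0.\tag{12}$$
For $p<10/3$ the limit is 1.

(b) If $p\le10/3$ and the rule has floor $n^\gamma$ with $\gamma<4/p-1$, then (12) holds for some $r<s$.

**Proof.** *The case $p<10/3$.* We verify (10) with $G$ normal.

For (a) with $p\le3$, take $h$ slightly above $3s^2/2$ and then $u_0$ small. For (a) with $3<p<10/3$, take $h$ slightly above $s/(5-9s)$ and then $u_0$ slightly above $2\beta h$. The first requirement in (10) follows from the choice of $h$, the second from $\beta<1/4$, and the third from the choice of $u_0$.

For (b), take $\max(\gamma,3s-1)<u_0<1-2s$. Then (10) holds at $h=s$, and hence also for $h$ slightly below $s$.

*The case $p=10/3$.* Here constants matter. Take any $h\in(2/7,2/5)$. For (a) it should be less than $r$, and for (b) greater than $2\gamma$. Put
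$$D_0=n^{-d_*(h)}=n^{-1/2-h/4},$$
and let $m_0$ be the smallest grid value that is at least $C_0n^{h/2}$.

Fix $c_1>0$ and consider the terms of (11). First, $m_0\varepsilon=O(n^{-2h})=o(D_0)$. Next, if $C_0$ is large, then conditionally on the outliers the term from Lemma 3 is below $c_1D_0/3$ with probability at least $1/2$. Finally,
$$\sqrt{m_0}\,|S|/n\le C\sqrt{C_0}\,D_0\,|S|/(\operatorname{Var}S)^{1/2},$$
and $S$ is asymptotically normal. Hence $P(D(m_0)<c_1D_0)$ is bounded away from zero.

Suppose that $b\ge2A$ on this event. As in Proposition 1, we may assume that $\kappa_3=E^*\xi^3=(2c_0+o(1))n^{-h/4}$ and $E^*\xi^4=O(n^{h/2})$. Then (5) forces $m=n^{1+o(1)}$. By the expansion (17) in the Appendix, for $k=m,m'$ the characteristic function of $L_k^*$ has imaginary part
$$-\frac{\kappa_3t^3}{6\sqrt k}\,e^{-\hat\sigma^2t^2/2}+o(D_0),$$
uniformly in $|t|\le\ell$.

Integrate the difference of these two imaginary parts against $te^{-t^2}$. The result is at most $CD(m)$ in absolute value, because the Fourier transform of $te^{-t^2}$ has bounded variation. By (3) we get $D(m)\ge c_2D_0$, where $c_2>0$ depends only on $c_0$ and $q$. Choosing $c_1<c_2$ makes this impossible.

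So $b<2A$ and $\tau_2\ge cn^{-h}$. Since $2d_*(h)/3>h$, (6) gives $\hat\lambda_n\succ n^{-h}$ with probability bounded away from zero.

*The case $p>10/3$.* Here (12) is the usual two-point bound, which holds for every estimator of $L_n$, every $p>2$ and every $r>s$. If $p\ge4$, compare $N(0,1)$ with $N(0,1+n^{-1/2})$. If $p<4$, compare it with the mixture that moves mass $1/n$ symmetrically to $\pm cn^{1/p}$.

In either case the total variation distance between the two laws of the sample is bounded away from 1. The two functions $L_n$ differ by at least $c'n^{-s}$, since the variances do and the Berry–Esseen error is of smaller order. □

The argument in the last case, together with (4), also shows that $s$ is the minimax exponent.

### 4.3 Fixed distributions

Let $\mathcal P_p$ be the set of nondegenerate distributions with a finite $p$th moment, with the metric $\int(1+|x|^p)\,|d(F-G)|$. It is an open subset of a complete metric space, so Baire's theorem applies.

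**Theorem 3** Let $2<p<14/5$ and $0<q<1$. For all $F$ in a dense $G_\delta$ subset of $\mathcal P_p$, and all $r>r_0(p)$,
$$\limsup_nP_F(\hat\lambda_n>n^{-r})=1.$$

**Proof.** Here $s<2/7$ and $r_0(p)=\max(3s^2,9s/2-1)<s$. For rational $r\in(r_0(p),s)$ and $j\ge1$, let $O_{r,j}$ be the set of $F$ such that
$$P_F\big(\|L_{\hat m}^*-\Phi_{\sigma^2(F)}\|>n^{-r}\big)>1-1/j\quad\text{for some }n\ge j.$$
Both $\sigma^2(F)$ and the law of a sample of fixed size, in total variation, are continuous in $F$. So $O_{r,j}$ is open by Fatou's lemma. By the first bound in (4), every $F$ in the intersection of these sets has the asserted property. It remains to show that each set is dense.

Condition (10) holds with $\nu=1$ if $r_0(p)<h<r$ and $u_0$ is slightly above $3s/2$. Thus for any base $G$, Proposition 1 and (4) give $F_n\in O_{r,j}$ for large $n$. Also $F_n\to G$ in $\mathcal P_p$. By invariance, the closure of $O_{r,j}$ contains every location-scale image of a base.

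These images are dense. Indeed, any $F$ can be approximated by a compactly supported law mixed with a small normal component. If the third central moment of this mixture is not zero, add an atom of mass $w$ at a distant point $y$ of the opposite sign. By the intermediate value theorem, some $w=O(|y|^{-3})$ makes that moment vanish. This changes the distribution by $O(|y|^{p-3})$ in our metric, which tends to zero as $|y|\to\infty$. □

The value $m=n$ belongs to the grid and has loss $\prec n^{-s}$. So in Theorem 2 for $p\le10/3$, and in Theorem 3, the rule also loses a power of $n$ to the oracle choice of $m$.

## A Appendix

We use the following classical inequalities; see Petrov [1995]. Let $y_1,\dots,y_k$ be iid and centered, with sum $w$, and let $V=Ew^2$.

- *Berry–Esseen.* For $2<a\le3$, the cdf of $w$ is within $CkE|y_1|^a/V^{a/2}$ of $\Phi_V$. By Hölder's inequality, for $a>3$ the same holds with this ratio raised to the power $1/(a-2)$.
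- *Fuk–Nagaev.* For $x,z>0$, $\ P(|w|>z)\le kP(|y_1|>x)+2(eV/(xz))^{z/x}$.
- *von Bahr–Esseen.* For $1\le a\le2$, $\ E|w|^a\le2kE|y_1|^a$.
- *Smoothing.* If $H$ has characteristic function $\chi$, then
$$\|H-\Phi_v\|\le C\int_0^U|\chi(t)-e^{-vt^2/2}|\,\frac{dt}t+\frac C{U\sqrt v}.$$

**Lemma 1** For each $n$, let $\xi$ satisfy $E\xi=0$, $E\xi^2\ge1/4$ and $E|\xi|^p\le C$. Let $H_k$ be the cdf of $k^{-1/2}(\xi_1+\dots+\xi_k)$, for iid copies $\xi_i$. Let $m'<m\le n$ satisfy (3), and suppose that
$$\Delta=\|H_m-H_{m'}\|+1/n\le n^{-c}.$$
Let $\zeta$ be a function of $\xi$ with $|\zeta|\le5K\sqrt m$, and with $\zeta=\xi$ whenever $|\xi|\le K\sqrt m$. Denote its cumulants by $\kappa_j$, and put $v=\kappa_2$. Then:

(i) $mP(|\xi|>K\sqrt m)\le C\Delta$.

(ii) $m^{1-j/2}|\kappa_j|\prec\Delta$ for every fixed $j\ne2$.

(iii) $\|H_m-\Phi_v\|\prec\Delta^{2/3}$.

(iv) If $m\le n^{1-c}$, $\ qn/2\le k\le n$ and $E\xi^4<\infty$, then
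$$\|H_k-\Phi_{E\xi^2}\|\prec|E\xi^3|/\sqrt n+E\xi^4/n+\Delta\sqrt{m/n}.$$

**Proof.** (i) Put $\theta(x)=mP(|\xi|>x\sqrt m)$, so that $\theta(x)\le C/x^2$. Fix a smooth, concave, nondecreasing $g$ on $[0,\infty)$ that is the identity on $[0,1]$ and is constant on $[2,\infty)$. For $\sqrt K\le x\le K$ let $f(y)=x^2g(y^2/x^2)$. Then $|f'(y)|\le\min(2|y|,3x)$ and $|f''|\le C$. The total variation of $f$ is at most $4x^2$.

Take $k\in\{m,m'\}$ and $y=\xi/\sqrt k$. Let $w$ be a sum of fewer than $k$ further independent copies of $y$. Put $\Theta=\theta(x/\ell^2)+n^{-2}$. Then $kP(|y|>x/2)\le\Theta$. The Fuk–Nagaev inequality, with truncation at $x/\ell$, gives $P(|w|>x/2)\le\Theta$.

Let $Q=f(w+y)-f(w)-f(y)$. On $\{|y|>x/2\}$ we have $|Q|\le6x|w|$. On $\{|y|\le x/2\}$,
$$Q=f'(w)y+O(y^2)1(|w|>x/2).$$
Since $Ew=Ey=0$, the Cauchy–Schwarz inequality gives
$$|Ef'(w)|\le4E|w|1(|w|>x)\le C\sqrt\Theta,\qquad k\,|Ey1(|y|\le x/2)|\le C\sqrt\Theta.$$
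Therefore $k|EQ|\le Cx\Theta$. Adding the summands one at a time,
$$\Big|\int f\,dH_k-kEf(\xi/\sqrt k)\Big|\le Cx\Theta.$$

By concavity of $g$, the difference $mf(\xi/\sqrt m)-m'f(\xi/\sqrt{m'})$ is nonnegative. It is at least $(m-m')x^2$ when $|\xi|>2x\sqrt m$. On the other hand $|\int f\,d(H_m-H_{m'})|\le4x^2\Delta$. Using (3), we conclude that
$$\theta(2x)\le C\Delta+CK^{-1/2}\theta(x/\ell^2).$$
Start at $2x=K$ and iterate $J=\lceil\sqrt\ell\,\rceil$ times. This is allowed because $(2\ell^2)^J\le\sqrt K$ for large $n$. As $(CK^{-1/2})^J=o(1/n)$, we get $\theta(K)\le C\Delta$.

(ii) Define $\tilde H_k$ like $H_k$, with $\zeta$ in place of $\xi$. For $k=m,m'$ we have $\|\tilde H_k-H_k\|\le\theta(K)$. From $|\zeta-\xi|\le6|\xi|1(|\xi|>K\sqrt m)$ we get $\sqrt m\,\kappa_1\to0$ and $v-E\xi^2\to0$. The summands $\zeta_i/\sqrt k$ are bounded by $CK$, so Bernstein's inequality bounds the tails of $\tilde H_k$ by $Ce^{-c|z|/K}$. Thus

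$$|\tilde H_m(z)-\tilde H_{m'}(z)|\le C\min(\Delta,e^{-c|z|/K}).\tag{13}$$

The moments of any fixed order of these two laws are therefore $\prec1$, and they differ by $\prec\Delta$. The same is then true of their cumulants, which are $\kappa_jm^{1-j/2}$ and $\kappa_jm'^{\,1-j/2}$. For $j\ne2$, (3) gives (ii).

(iii) Let $\varphi$ be the characteristic function of $\zeta/\sqrt m$. Put $\chi=\varphi^m$, $\ \rho=\sqrt{m'/m}$ and $\delta(t)=\varphi(t)^{m'}-\chi(\rho t)$. Thus $\delta(t)$ is the difference of the characteristic functions of $\tilde H_{m'}$ and $\tilde H_m$ at $\rho t$. By (13) and Plancherel's theorem there is a $\Delta_1$, with $\Delta\le\Delta_1\prec\Delta$, such that

$$|\delta(t)|\le\Delta_1|t|,\qquad\int|\delta(t)|^2t^{-2}\,dt\le\Delta_1^2.\tag{14}$$

*Low frequencies.* Let $\omega(R)=\sup_{|t|\le R}|\chi(t)-e^{-vt^2/2}|$. We claim that

$$\omega(R)\le Ca,\qquad\text{where }a=\omega(\rho R)+\Delta_1R.\tag{15}$$

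For $|t|\le R$ we have $|\varphi(t)^{m'}-e^{-v\rho^2t^2/2}|\le a$. On the subinterval where $e^{-v\rho^2t^2/2}\ge2a$, write $\varphi^{m'}=e^{-v\rho^2t^2/2}(1+z)$, with $|z|\le1/2$. By continuity from $t=0$, $\chi=e^{-vt^2/2}(1+z)^{m/m'}$ with the principal branch, which gives the bound there. Elsewhere both $|\chi(t)|$ and $e^{-vt^2/2}$ are at most $3a$. This proves (15).

By (ii), the moments of $\tilde H_m$ differ from those of $\Phi_v$ by $\prec\Delta$. For fixed $\eta>0$, a Taylor expansion of order greater than $1/\eta$ gives $\omega(n^{-\eta})\prec\Delta$. After $O(\eta\ell+\log\ell)$ applications of (15) we reach $\omega(\ell)\prec n^{C\eta}\Delta$, with $C$ independent of $\eta$. Hence $\omega(\ell)\prec\Delta$. In particular $|\chi|\prec\Delta$ uniformly on $[\rho\ell,\ell]$.

*High frequencies.* Choose $0<a_0\le1/4$ with $(2a_0)^{(1-q)/(1+q)}\le1/2$. If $|\chi(\rho t)|\le a_0$ and $0\le t\le a_0/\Delta_1$, then $|\varphi(t)|^{m'}\le2a_0$. By (3),

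$$|\chi(t)|\le\tfrac12|\varphi(t)|^{m'}\le\tfrac12\big(|\chi(\rho t)|+|\delta(t)|\big)\le a_0.\tag{16}$$

By induction over the intervals $[\ell\rho^{-i},\ell\rho^{-i-1}]$, (16) holds for all $\ell\le t\le a_0/\Delta_1$.

Let $U=\Delta_1^{-2/3}$, and let $I$ be the norm of $\chi$ in $L^2([\ell,U],t^{-2}dt)$. From (14) and (16),
$$I\le\tfrac12\Big(I+\sup_{[\rho\ell,\ell]}|\chi|+\Delta_1\Big).$$
So $I\prec\Delta$, and $\int_\ell^U|\chi|\,dt/t\le\sqrt U\,I\prec\Delta^{2/3}$.

Now apply the smoothing inequality to $\tilde H_m$. Bound $|\chi(t)-e^{-vt^2/2}|$ by $Ct$ on $[0,1/n]$ and by $\omega(\ell)$ on $[1/n,\ell]$. Together with (i), this gives (iii).

(iv) Let $\psi$ be the characteristic function of $\xi$. The moment assumptions give a constant $t_0>0$ such that $|\psi(t)|\le e^{-ct^2}$ for $|t|\le t_0$. For $t_0\le|t|\le a_0/(\Delta_1\sqrt m)$, the bound on $\omega(\ell)$ and (16) give
$$|\psi(t)|^m\le|\chi(t\sqrt m)|+2\theta(K)\le1-c.$$
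Since $k/m$ grows at least like a power of $n$, it follows that $|\psi(t/\sqrt k)|^k\le n^{-2}$ for $\ell\le|t|\le a_0\sqrt{k/m}/\Delta_1$. For $|t|\le\ell$, Taylor's formula gives

$$k\log\psi(t/\sqrt k)=-\frac{t^2E\xi^2}2-\frac{it^3E\xi^3}{6\sqrt k}+O\Big(\frac{t^4E\xi^4}k\Big).\tag{17}$$

This expansion needs only $\ell/\sqrt k\to0$. The smoothing inequality with $U=a_0\sqrt{k/m}/\Delta_1$ now gives (iv). □

**Lemma 2** Under the assumptions of Section 3.1, (S.1)–(S.3) hold with probability at least $1-M/B-o(1)$, uniformly in $F$. The term $M/B$ comes only from the event $P_n|X|^p>B$.

**Proof.** Property (S.1) follows from the inequalities of Markov and Chebyshev, and that of von Bahr and Esseen with $a=p/2$. For the other two properties we take a union bound over the $O(\ell)$ levels.

*Property (S.2).* Let $Z=X1(|X|>b)$ and $V=EZ^2$. By Markov's inequality, $\tau_2\le\ell^2V$ at all levels, except with probability $O(1/\ell)$. This settles the levels with $\ell^2V\le Kn^{-s}$.

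At the other levels, $\operatorname{Var}Z\ge V(1-P(|X|>b))\ge V/2$. The Berry–Esseen ratio of order $p$ for $\sum Z_i$ is at most $C(Vn^s)^{-p/2}\le K^{-c}$. Hence
$$P\big(|\tau_1|\le K^{-1}\ell\sqrt{V/n}\big)\le C\ell/K+CK^{-c}=o(1/\ell).$$

*Property (S.3).* Now let $Z=X1(|X|\le b)$, with mean $a$ and variance $v$, where $b\le n^{0.11}$. Its first six sample moments have variances at most $Cb^9/n\le Cn^{-0.01}$. With probability tending to one they are all within $n^{-0.001}$ of their expectations, at all such levels.

Let $Y=(Z-a)^3-3v(Z-a)$. Its variance is a polynomial in the first six moments of $Z$. It equals $6v^3$ when the cumulants of $Z$ of orders 3 to 6 vanish. Since $v\ge1/2-o(1)$, the hypothesis of (S.3) can hold on the event just described only at levels where $\operatorname{Var}Y\ge1/2$. These levels form a nonrandom set.

At such a level $|Y|\le Cb^3$, so the Berry–Esseen inequality gives
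$$P\big(|P_nY|\le2K^{-1}n^{-1/2}\big)\le C/K+Cb^3/\sqrt n=o(1/\ell).$$
With $\mu_j=P_n(Z-a)^j$ we have
$$\kappa_3(b)=P_nY-3\mu_1(\mu_2-v)+2\mu_1^3.$$
Since $EZ^4\le Cb$, Chebyshev's inequality gives $|\mu_1|\le n^{-0.45}$ and $|\mu_2-v|\le n^{-0.3}$, except with probability $O(n^{-0.1})$. Then $\kappa_3(b)-P_nY=O(n^{-3/4})$, and (S.3) follows. □

**Lemma 3** Consider a sample from a base $G$, of size between $n/2$ and $n$. Fix $a>0$. Uniformly over such sample sizes and over nonrandom $k\in[n^a,n]$,
$$\|L_k^*-\Phi_{\hat\sigma^2}\|=O_p\big((nk)^{-1/2}+k^{-\nu}\big),$$
where $k^{-\infty}=0$.

**Proof.** This is the usual Edgeworth argument. Let $\psi$ and $\hat\kappa_j$ be the characteristic function and the cumulants of the centered empirical distribution. For fixed $J$, uniformly in $|t|\le\ell$,
$$k\log\psi(t/\sqrt k)+\frac{\hat\sigma^2t^2}2=\sum_{j=3}^J\frac{\hat\kappa_j(it)^j}{j!\,k^{j/2-1}}+O_p\big(|t|^{J+1}k^{(1-J)/2}\big).$$
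We have $\hat\kappa_3=O_p(n^{-1/2})$. If $G$ is normal, the same holds for every $\hat\kappa_j$ with $j\ge3$. Take $J=3$ in general, and $J>2+1/a$ in the normal case. After exponentiating and keeping the Gaussian factor, the range $|t|\le\ell$ contributes the stated amount to the smoothing inequality.

Hoeffding's inequality on a grid of mesh $1/n$ shows that $|\psi|$ converges in probability, uniformly on $[-n,n]$, to the modulus of the characteristic function of $G$. That modulus is bounded away from 1 outside any neighborhood of 0. Near 0, Taylor's formula gives $|\psi(t)|\le e^{-ct^2}$. So, with probability tending to one,
$$|\psi(t/\sqrt k)|^k\le e^{-c\min(t^2,k)}\qquad(\ell\le|t|\le n).$$
The smoothing inequality with $U=n$ completes the proof. □
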